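# Testing in-sample forecasting models: exact tests and the detection boundary for operational time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In-sample forecasts often assume that a density observed on a region $I$ has the form $f_1(x)f_2(y)$. We construct tests of this assumption whose level is guaranteed for every sample size and arbitrary $f_1,f_2$, and we determine how small a departure can be detected. The power results concern densities bounded away from zero and infinity on convex regions that satisfy a corner condition, including the run-off triangle and the parallelogram. Departures are measured by the $L^2$ distance of the log-density from the model.

Against Hölder-smooth general interactions and calendar effects, the minimax separation rates are the classical two- and one-dimensional ones. Against operational time, $f_1(x)f_2(y\varphi(x))$, where $\varphi$ has smoothness $\alpha>1$ and $\log f_2$ has smoothness $\beta\ne\alpha+1$, the rate is $n^{-2s/(4s+1)}$ with $s=\min\{\alpha,\alpha\beta/(\alpha+1)\}$. For $\alpha=\beta=2$ this is $n^{-8/19}$, strictly between the other two rates. The optimal test searches over time transformations. For $\alpha=\beta=2$ we also show that no sum of functions of at most $n^\delta$ observations separates the hypotheses, in terms of its mean and null variance, at distance of order $n^{-2/5-\delta}$.

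## 1. Introduction

In-sample forecasting, as formulated by Mammen et al. (2015) and Lee et al. (2015), fits a structured function on an observed region and evaluates it on an unobserved one. In the basic example $X$ is the time at which a claim or a disease originates and $Y$ is the delay until it is recorded. The pair is seen only if it falls in a known set $I$. The continuous chain-ladder model takes its density to be $f_1(x)f_2(y)$.

The forecast depends on this structure being correct, and there are serious competitors. One adds a calendar effect (Mammen et al., 2021). Another lets cohorts develop at different speeds and takes the density to be $f_1(x)f_2(y\varphi(x))$, where $\varphi$ is called operational time (Lee et al., 2017). In the mesothelioma study of Lee et al. (2018), the product model forecast 1,721 deaths for 2011 and the operational time model forecast 2,316. The recorded number was 2,311.

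Lee et al. (2018) suggest checking the product form either by an omnibus test or by comparison with an extended model, and they note that a rigorous theory for such tests is lacking. This paper develops that theory. It is natural to expect a simple answer. The extended models contain only univariate unknown functions, and Lee et al. (2017) estimate the three components of the operational time model at the one-dimensional rate. A test directed at either extension might therefore be expected to reach the one-dimensional testing rate.

This is true for calendar effects, but in general it is false for operational time. For bounded log-densities on the convex supports of Section 5, the smallest detectable departures have the following orders. Here $\beta$ is the smoothness of the interaction, calendar or age function, and $\alpha>1$ is that of $\varphi$.

| Alternative | $s$ in $n^{-2s/(4s+1)}$ | Rate for $\alpha=\beta=2$ |
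|---|---|---|
| General interaction | $\beta/2$ | $n^{-8/20}$ |
| Operational time, $\beta\neq\alpha+1$ | $\min\{\alpha,\ \alpha\beta/(\alpha+1)\}$ | $n^{-8/19}$ |
| Calendar effect | $\beta$ | $n^{-8/18}$ |

The upper and lower bounds agree up to constants. The tests keep their level for every $n$, and they require no smoothness of the nuisance factors. Two further results concern operational time. When $\beta<\alpha+1$, adaptation to $(\alpha,\beta)$ in a compact set costs nothing in the rate. When $\beta\le\alpha\le2$, low-order U-statistics cannot improve on the omnibus exponent, in a sense made precise in Theorem 5.4.

Section 2 reviews related work and Section 3 defines the alternatives. Section 4 describes the test and Section 5 states its properties. Section 6 contains concluding remarks. All proofs are in the Appendix.

## 2. Tests for truncated data

In survival analysis the product form on $I$ is called quasi-independence. Tests based on a conditional Kendall's tau are due to Tsai (1990), Efron and Petrosian (1999) and Martin and Betensky (2005). Tenzer et al. (2022) give valid permutation tests under general selection weights. Fernández et al. (2020) give a kernel test for left-truncated data that is consistent against fixed alternatives. These are the closest predecessors of our test. We know of no minimax separation rates for quasi-independence.

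Without truncation, optimal tests of independence against smoothness classes are available from Berrett et al. (2021), Kim et al. (2022) and Albert et al. (2022). The first and last exponents in the table are the classical ones of Ingster; see Ingster and Suslina (2003). For those two rows, our contribution is to attain them on a truncated support with unknown rough factors. The middle exponent appears to be new even when $I$ is the whole square. Horowitz and Mammen (2007) and Juditsky et al. (2009) study the estimation of composite functions. Collier (2012) studies testing in the presence of an unknown scalar shift.

Several ideas used below are borrowed.

- Removing nuisance factors by conditioning within pairs goes back to Kalbfleisch (1978) and Liang and Qin (2000). Our choice of pairs resembles nested case-control sampling.
- Combining projection tests with weights follows Baraud et al. (2003), and calibrating quadratic forms by random signs follows Fromont et al. (2013).
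- The lower bounds use Ingster's mixture method and an argument modelled on Berman's (1973) local nondeterminism.
- Theorem 5.4 uses the low-degree method (Hopkins, 2018; Kunisky et al., 2019), with degree counted in observations as in Brennan et al. (2021). The gap it exhibits is analogous to the one for sparse principal components (Berthet and Rigollet, 2013).

## 3. Three departures from the multiplicative model

We observe i.i.d. pairs $Z_i=(X_i,Y_i)$, $1\le i\le n$, with density $p$ on $I\subset[0,1]^2$. Write $I_1(y)=\{x:(x,y)\in I\}$ and $I_2(x)=\{y:(x,y)\in I\}$, and let $|\cdot|$ denote the Lebesgue measure of a set. The null hypothesis $\mathcal P_0$ consists of all densities that equal $f_1(x)f_2(y)$ on $I$ for some nonnegative measurable $f_1,f_2$.

Fix $L>\max\{1,\log(1/|I|)\}$. The alternatives have the form
$$p(x,y)=\exp\{a(x)+b(y)+w(x,y)\},\qquad \sup_I|\log p|\le L, \tag{3.1}$$
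where $a$ and $b$ are merely measurable. Their distance from the model is
$$\rho(p)=\inf_{a_0,b_0}\Big(\int_I\{\log p(x,y)-a_0(x)-b_0(y)\}^2dx\,dy\Big)^{1/2}.$$

Write $\beta=j+\theta$ with $j$ an integer and $0<\theta\le1$. The Hölder ball $H(\beta,L)$ contains the functions whose derivatives of order at most $j$ are bounded by $L$, and whose derivatives of order $j$ are $\theta$-Hölder with constant $L$. We consider three classes of densities (3.1).

- $\mathcal P_O(\beta)$, *general interaction*: $w\in H(\beta,L)$ on $[0,1]^2$.
- $\mathcal P_C(\beta)$, *calendar effect*: $w=g(x+y)$ with $g\in H(\beta,L)$ on $\mathbb R$.
- $\mathcal P_T(\alpha,\beta)$, *operational time*: $w=g(y\varphi(x))$ with $g\in H(\beta,L)$ on $\mathbb R$, $\varphi\in H(\alpha,L)$ on $[0,1]$ and $\varphi\ge1/L$.

The model of Lee et al. (2017) is the case $b=0$, $g=\log f_2$ of the third class. If the axes have been rescaled, $x+y$ may be replaced by any fixed linear form with nonzero coefficients.

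The new exponent has an informal explanation. Suppose that $g$ oscillates with frequency $l$ and amplitude $l^{-\beta}$. If $\varphi$ were known, we would use a chi-squared statistic with about $l$ degrees of freedom. To line up the oscillations of different cohorts, however, we must know $\varphi$ to within $1/l$. This leaves about $e^k$ candidates, where $k=l^{1/\alpha}$. The largest of the corresponding statistics exceeds its mean by about $\sqrt{lk}$, and the equation $nl^{-2\beta}=\sqrt{lk}$ gives $s=\alpha\beta/(\alpha+1)$. The proofs must handle all frequencies together and show that no test does better.

## 4. An exchange algorithm

A *horizontal comb* is a set $U=I\cap([0,1]\times J)$ together with an interval $B$ such that $B\times J\subset I$. Both $B$ and $J$ are intervals of positive length. Let $U_x=\{y:(x,y)\in U\}$. Vertical combs, and all constructions for them, are obtained by interchanging the coordinates. For example, the triangle $\{x+y\le1\}$ is covered by the two combs cut out by $y\le2/3$ and by $x\le 2/3$.

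Fix combs $U_1,\dots,U_r$. To form a pair, choose one of them uniformly at random; suppose it is the horizontal comb $U$. Read the observations in order until one, $(x,y)$, falls in $U$. Then continue until one, $(x',y')$, falls in $B\times U_x$. The exchanged points $(x,y')$ and $(x',y)$ also lie in $I$. Record
$$\sigma=\operatorname{sign}(y-y'),\qquad R=(\text{label of the comb},\,x,\,x',\,y_-,\,y_+),$$
where $y_-=\min(y,y')$ and $y_+=\max(y,y')$. For a function $h$ on $I$ put
$$\Delta h(R)=h(x,y_+)+h(x',y_-)-h(x,y_-)-h(x',y_+).$$
The operator $\Delta$ annihilates $a(x)+b(y)$. Let $\Gamma$ be the law of $R$ when the observations are uniform on $I$. This law is known, and $\|\cdot\|$ denotes the norm of $L^2(\Gamma)$.

A *chain* is a list $m=(V_1,\dots,V_J)$ of finite-dimensional spaces of bounded functions on $I$. Its initial segments are $m|j=(V_1,\dots,V_j)$. Fix a finite collection of chains that is closed under taking initial segments, and weights $\omega_m\ge1$ with $\sum_m e^{-\omega_m}\le1$. Define
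$$d_m=\max(1,\dim V_J),\qquad \pi_m=\sqrt{d_m\omega_m}+\omega_m,\qquad \operatorname{pen}(m)=\sum_{j=1}^J\pi_{m|j}.$$
Let $W_m$ be the orthogonal complement of $\Delta(V_1+\dots+V_{J-1})$ in $\Delta(V_1+\dots+V_J)\subset L^2(\Gamma)$. Let $e_m$ be a vector whose entries are an orthonormal basis of $W_m$. For a given number $N$ of pairs, put
$$\bar e_m=e_m\,1\{|e_m|^2\le t_m\},\qquad t_m=\frac{N\pi_m}{\omega_m\log(2d_m)}.$$
Finally, fix an error probability $\eta\in(0,1/2)$.

**Algorithm E.**

(1) Form $N$ successive pairs $(R_i,\sigma_i)$. If the sample runs out first, accept $\mathcal P_0$.

(2) For every chain compute $T_m=\sum_{i\ne j}\sigma_i\sigma_j\,\bar e_m(R_i)^\top\bar e_m(R_j)$.

(3) Let $q_m$ be the $(1-\eta e^{-\omega_m})$-quantile of $T_m$ when the $R_i$ are held fixed and the $\sigma_i$ are independent fair signs.

(4) Reject $\mathcal P_0$ if $T_m>q_m$ for some $m$.

The chains are needed for operational time. High frequencies of $g$ span a large space but need only a coarse approximation of $\varphi$. Low frequencies span a small space but need a fine one. A chain charges each search only to the dimensions that it adds.

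## 5. Asymptotic theory

The power results use one assumption on the support.

**(A1)** $I$ is compact and convex with nonempty interior, and both its projections equal $[0,1]$. If $y\in\{0,1\}$ and $I_1(y)$ is a single point $x$, then $|I_2(x)|>0$.

The last condition can fail only at a corner of the unit square. The run-off triangle, the parallelogram of the mesothelioma data and the whole square all satisfy (A1). Our first theorem is a finite-sample statement that applies to any family of structured alternatives.

**Theorem 5.1.** (i) *For any $I$, combs, $N$ and chains, Algorithm E rejects with probability at most $\eta$ under every $p\in\mathcal P_0$.*

(ii) *Assume (A1). There are combs and constants $c_*,C>0$, depending only on $I,L,\eta$, with the following property. Let $N=\lfloor c_*n\rfloor\ge2$ and let $p$ satisfy (3.1). Then $\rho(p)\le C\|\Delta w\|$. Moreover, Algorithm E rejects with probability at least $1-\eta$ if, for some chain $m=(V_1,\dots,V_J)$ and some $h\in V_1+\dots+V_J$,*
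$$\|\Delta w\|^2\ge C\Big[\sup_I|w-h|^2+\big\{1+\|\Delta w\|_\infty^2\max_j\log(2d_{m|j})\big\}\frac{\operatorname{pen}(m)}n\Big]. \tag{5.1}$$

We now state the main result. Put $\varepsilon_n(s)=n^{-2s/(4s+1)}$. We attach the index $s=\beta/2$ to $\mathcal P_O(\beta)$, the index $s=\beta$ to $\mathcal P_C(\beta)$, and
$$s=\min\Big\{\alpha,\frac{\alpha\beta}{\alpha+1}\Big\}$$
to $\mathcal P_T(\alpha,\beta)$.

**Theorem 5.2.** *Assume (A1), $\alpha>1$ and $\beta>0$. Let $\mathcal P$ be one of the three classes and $s$ its index. There are $c,C>0$ such that the following hold for all large $n$.*

(i) *If $\mathcal P=\mathcal P_T$, suppose that $\beta\ne\alpha+1$. With suitable chains, Algorithm E has power at least $1-\eta$ at every $p\in\mathcal P$ with $\rho(p)\ge C\varepsilon_n(s)$.*

(ii) *Every test of $\mathcal P_0$ with level at most $\eta$ has power less than $1-\eta$ at some $p\in\mathcal P$ with $\rho(p)\ge c\,\varepsilon_n(s)$. This remains true if $a$ is required to be constant and $b=0$.*

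At $\beta=\alpha+1$, applying (i) with a slightly smaller $\beta$ shows that the exponent is still correct. We do not determine possible subpolynomial factors there.

One test can serve all three classes without knowledge of the smoothness.

**Theorem 5.3.** *Assume (A1), and let $\mathcal K$ be a compact subset of $\{\alpha>1,\ \beta>0,\ \beta\ne\alpha+1\}$. There is a single version of Algorithm E with the following property for large $n$. For all $(\alpha,\beta)\in\mathcal K$ and all three classes, its power is at least $1-\eta$ whenever*
$$\rho(p)\ge C\big(n/\sqrt{\log\log n}\big)^{-2s/(4s+1)}.$$
*For $\mathcal P_T(\alpha,\beta)$ with $\beta<\alpha+1$, the condition $\rho(p)\ge C\varepsilon_n(s)$ suffices.*

The last assertion contrasts with signal detection over ordinary smoothness classes, where an iterated logarithm is unavoidable (Spokoiny, 1996).

For operational time, the number of chains is exponential in a power of $n$. The final theorem indicates why such a search is needed. Say that a statistic has *order at most $Q$* if it is a sum of square-integrable functions, each depending on at most $Q$ observations. This covers U- and V-statistics of order at most $Q$, including integrated squared kernel statistics with deterministic centring and weights. Put
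$$s_*=\frac{\alpha\beta}{\alpha+\min(\alpha,2)},$$
and let $E_0$ and $\operatorname{Var}_0$ refer to the uniform density on $I$, which belongs to $\mathcal P_0$.

**Theorem 5.4.** *Assume (A1), $\alpha>1$, $\beta>0$ and $\delta>0$. There are $c>0$ and a sequence $r_n\to0$ such that, for large $n$ and every statistic $T$ of order at most $n^\delta$, some $p\in\mathcal P_T(\alpha,\beta)$ satisfies*
$$\rho(p)\ge c\,n^{-\delta}\varepsilon_n(s_*)\qquad\text{and}\qquad E_pT-E_0T\le r_n\sqrt{\operatorname{Var}_0T}.$$

We have $s_*<s$ whenever $\beta<\alpha+\min(\alpha,2)$. If $\beta\le\alpha\le2$, then $s_*=\beta/2$ and $\mathcal P_T$ lies in $\mathcal P_O(\beta)$ with a larger $L$. The omnibus test, which uses one quadratic form and no search, then attains $\varepsilon_n(s_*)$. For $\alpha=\beta=2$ and $\delta<2/95$, Theorem 5.4 thus applies at distances at which Algorithm E succeeds.

## 6. Concluding remarks

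For bounded log-densities on supports satisfying (A1), the product structure can be checked at the optimal rate without estimating or smoothing its factors. A test directed at a smooth calendar effect gains a full dimension over the omnibus test. A test directed at operational time with $\beta<\alpha+1$ faces the effective dimension $1+1/\alpha$, although each unknown function is univariate.

The alternatives responsible for this have a nearly flat age density with fine oscillations. When $f_2$ is constant, or any power function, $\varphi$ is not identified. An estimation theory for $\varphi$ must stay away from that situation, whereas a test over the whole class has to cover it. Faster rates may hold on subclasses that exclude it.

Theorem 5.4 concerns means and variances of low-order statistics. It is evidence of computational difficulty, not a proof of it. We have also treated only the multiplicative null hypothesis. Testing the operational time model against the calendar model remains open.

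## Appendix

Constants $c,C$ may change from line to line and do not depend on $n$ or $p$. We use the following published results.

**(T1)** If $A$ has zero diagonal and $\sigma$ is a vector of independent fair signs, then $P\{\sigma^\top A\sigma>C(\|A\|_F\sqrt x+\|A\|_{op}x)\}\le2e^{-x}$ (Rudelson and Vershynin, 2013).

**(T2)** For independent $v_i\in\mathbb R^d$ with $|v_i|^2\le t$, we have $E\|\sum v_iv_i^\top\|_{op}\le2\|\sum Ev_iv_i^\top\|_{op}+t\log d$ (Tropp, 2015, Theorem 5.1.1).

**(T3)** On a compact interval, a function in $H(\beta,L)$ is within $Cd^{-\beta}$ of a polynomial of degree $d$. The $j$th derivative of a polynomial of degree $d$ is bounded on a fixed interior subinterval by $C_jd^j$ times the supremum of the polynomial (DeVore and Lorentz, 1993).

**(T4)** For $K\ge1$, the ball $H(\alpha,L)$ on $[0,1]$ contains a uniform $K^{-\alpha}$-net with at most $e^{CK}$ elements (van der Vaart and Wellner, 1996, Theorem 2.7.1).

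**(T5)** For independent vectors $\xi,\tilde\xi$ of independent fair signs and integers $q\ge1$, we have $E|\xi^\top M\tilde\xi|^q\le q^q\|M\|_F^q$ (O'Donnell, 2014, Theorem 9.21).

### A.1. Proof of Theorem 5.1

*Level.* Exchanging $y$ and $y'$ in a horizontal pair leaves $x$ unchanged, keeps the first point in $U$ and keeps the second in $B\times U_x$. It therefore does not alter which observations are selected. It also preserves Lebesgue measure. Given the selected positions, the other observations and $R_1,\dots,R_N$, the signs are thus independent with odds
$$p(x,y_+)p(x',y_-):p(x,y_-)p(x',y_+). \tag{A.1}$$
These odds are even under $\mathcal P_0$. A union bound gives (i).

*Choice of combs.* If $|I_1(y_0)|>0$, convexity provides a horizontal comb whose interval $J$ is a neighbourhood of $y_0$ in $[0,1]$. This covers every $y_0\in(0,1)$. If $I_1(y_0)=\{x_0\}$, then (A1) provides a vertical comb around $x_0$. By compactness it contains all points of $I$ with $y$ close to $y_0$.

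Hence, for $r$ large enough, each slab $I\cap\{(i-2)/r\le y\le(i+1)/r\}$, $1\le i\le r$, lies in a comb $U_i$. These are the combs we use. Choose $\delta_0\le1/r$ so small that each $O_i=I\cap\{|y-i/r|\le\delta_0\}$, $1\le i<r$, is a horizontal comb. Note that $O_i\subset U_i\cap U_{i+1}$.

A pair from a horizontal comb has density
$$\frac{p(x,y)p(x',y')}{r\,P(U)P(B\times U_x)}, \tag{A.2}$$
where the probability of the label is included. For uniform observations this is $1/(r|U||B||U_x|)$.

*The bound $\rho(p)\le C\|\Delta w\|$.* Let $f=\log p$, so that $\Delta f=\Delta w$. On a horizontal comb $U=U_i$, let $b_i(y)$ be the average of $f(x',y)$ over $x'\in B$. Let $a_i(x)$ be the average of $f(x,y')-b_i(y')$ over $y'\in U_x$. Then $f(x,y)-a_i(x)-b_i(y)$ is the average of
$$f(x,y)+f(x',y')-f(x,y')-f(x',y)$$
over $(x',y')\in B\times U_x$. Jensen's inequality and (A.2) give
$$\int_{U_i}(f-a_i-b_i)^2\le r\|\Delta w\|^2. \tag{A.3}$$
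The same holds for vertical combs.

On a horizontal comb $O$ with rectangle $B\times J$, consider functions $u(x)$ and $v(y)$, and let $\bar v$ be the mean of $v$ on $J$. Then $|B|\int_J(v-\bar v)^2\le\int_O(u+v)^2$, and consequently $\int_O(u+\bar v)^2\le C\int_O(u+v)^2$. Apply this on $O_i$ to $u=a_{i+1}-a_i$ and $v=b_{i+1}-b_i$. By successively moving constants between $a_{i+1}$ and $b_{i+1}$, we obtain
$$\int_{O_i}(a_{i+1}-a_i)^2\le C\|\Delta w\|^2,\qquad 1\le i<r. \tag{A.4}$$

Let $J_i=[(i-1)/r,i/r)$ and $\ell_i(x)=|I_2(x)\cap J_i|$. Let $i(x)$ be the first index maximising $\ell_i(x)$. Set $a_0(x)=a_{i(x)}(x)$, and $b_0=b_i$ on $J_i$. Suppose $\ell_i(x)>0$ and $j/r$ lies between $J_i$ and $J_{i(x)}$. The interval $I_2(x)$ then extends at least $\ell_i(x)$ to both sides of $j/r$, so $|(O_j)_x|\ge\delta_0\ell_i(x)$. It follows that
$$\ell_i(x)\{a_i(x)-a_0(x)\}^2\le\frac r{\delta_0}\sum_{j<r}|(O_j)_x|\,\{a_{j+1}(x)-a_j(x)\}^2.$$
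Integrating over $x$ and using (A.3) and (A.4) yields $\int_I(f-a_0-b_0)^2\le C\|\Delta w\|^2$.

*Power.* Extend the sample to an infinite sequence, so that the pairs are i.i.d. The mean number of observations used for one pair from $U$ is
$$\frac1{P(U)}\Big\{1+\int_U\frac{p(x,y)}{P(B\times U_x)}dx\,dy\Big\}\le\frac{1+e^{2L}/|B|}{P(U)}\le C.$$
For small $c_*$, Markov's inequality shows that $N$ pairs are completed within $n$ observations with probability at least $1-\eta/2$. It remains to prove that the test based on $N$ i.i.d. pairs rejects with probability at least $1-\eta/2$.

By (A.2), the law $\Gamma_p$ of $R$ satisfies $c\le d\Gamma_p/d\Gamma\le C$. By (A.1), $E(\sigma\mid R)=\tanh(\Delta w/2)$, where $|\Delta w|\le4L$. Thus
$$F=E(\sigma\mid R)\,\frac{d\Gamma_p}{d\Gamma}$$
equals $\Delta w$ multiplied by a function with values in $[c,C]$.

If the constant in (5.1) is large, then $\|\Delta h-\Delta w\|\le4\sup_I|h-w|$ is a small multiple of $\|\Delta w\|$. Hence $\langle F,\Delta h\rangle\ge c\|\Delta w\|\|\Delta h\|$ with $\Delta h\neq0$. Writing $\Pi_m$ for the projection onto $W_m$, we get
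$$\sum_j\|\Pi_{m|j}F\|^2\ge c\|\Delta w\|^2.$$
So some initial segment, whose subscript we now drop, satisfies
$$N\|\Pi F\|^2\ge C_1\{1+\|F\|_\infty^2\log(2d)\}\pi.$$
Here $C_1$ can be made arbitrarily large through the constant in (5.1).

Put $\mu=E\,\sigma\bar e(R)$. Since $d\omega\le\pi^2$, we have $\Gamma(|e|^2>t)\le d/t\le\pi\log(2d)/N$. Bessel's inequality therefore gives
$$|\mu|\ge\|\Pi F\|-\|F\|_\infty\{\pi\log(2d)/N\}^{1/2}.$$
Thus $N|\mu|^2\ge C_1\pi/4$ when $C_1\ge4$. The matrix $E\,\bar e\bar e^\top$ has operator norm at most $C$, so the usual U-statistic formulas give
$$ET=N(N-1)|\mu|^2,\qquad \operatorname{Var}T\le C(N^3|\mu|^2+N^2d).$$
As $\pi\ge\sqrt d$, Chebyshev's inequality shows that $T\ge cC_1N\pi$ with probability at least $1-\eta/4$ when $C_1$ is large.

Write $T=\sigma^\top A\sigma$. Then $E\|A\|_F^2\le CN^2d$. The matrix $A$ is a Gram matrix minus its diagonal, so its operator norm is at most that of the Gram matrix. By (T2),
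$$E\|A\|_{op}\le C(N+t\log(2d))\le CN\pi/\omega.$$
By (T1), the critical value is at most $C(\|A\|_F\sqrt\omega+\|A\|_{op}\omega)$. With probability at least $1-\eta/4$ this is at most $CN\pi$, where $C$ does not depend on $C_1$. Taking $C_1$ large completes the proof. ∎

### A.2. Proof of Theorem 5.2(i)

Put $\varepsilon=\varepsilon_n(s)$ and $D=\varepsilon^{-1/s}$, so that $n\varepsilon^2=\sqrt D$. We first show that it is enough to find chains with all $d_m\le CD$ such that every $w$ in the class admits $m$ and $h$ with
$$\sup_I|w-h|\le C\varepsilon,\qquad \operatorname{pen}(m)\le C\sqrt D. \tag{A.5}$$

In all three classes $w$ is Hölder with exponent $\theta=\min(\beta,1)$. The quadruples $(x,y,x',y')$ belonging to one comb form a convex body in $\mathbb R^4$. On it, the density (A.2) for uniform observations is at least $1/r$. A ball of radius $t\le1$ centred in this body meets it in volume at least $ct^4$. Therefore
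$$\|\Delta w\|^2\ge c\|\Delta w\|_\infty^{2+4/\theta},$$
that is, $\|\Delta w\|_\infty\le C\|\Delta w\|^\lambda$ for some $\lambda\in(0,1)$.

Under (A.5), the right side of (5.1) is thus at most $C\varepsilon^2(1+\|\Delta w\|^{2\lambda}\log n)$. Since $\varepsilon^{2\lambda}\log n\to0$, condition (5.1) holds for large $n$ once $\|\Delta w\|$ exceeds a large multiple of $\varepsilon$. This is implied by $\rho(p)\ge C\varepsilon$.

For $\mathcal P_O$, use one chain of length one and weight one. Its space consists of the piecewise polynomials of degree less than $\lceil\beta\rceil$ on a square grid with mesh of order $\varepsilon^{1/\beta}$. For $\mathcal P_C$, use the analogous piecewise polynomials in $x+y$. In both cases the dimension is at most $CD$, and Taylor's formula gives (A.5).

Now consider $\mathcal P_T$. Changing $\varepsilon$ by a bounded factor, we may assume that $l=\varepsilon^{-1/\beta}$ is a power of two. Below, $d$ ranges over $1,2,4,\dots,l$. Apply (T3) on $[-4L,4L]$ and take differences of successive approximations. This gives polynomials $g_d$ of degree at most $d$ such that, on $[-3L,3L]$,
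$$\Big|g-\sum_dg_d\Big|\le C\varepsilon,\qquad |g_d^{(j)}|\le C_jd^{j-\beta}\quad(j\ge0). \tag{A.6}$$

We approximate $\varphi$ at level $d$ with accuracy $K_d^{-\alpha}$, where $K_d$ is chosen as follows.

- If $\beta<\alpha+1$, then $D=l^{1+1/\alpha}$. Choose $\max\{0,(\beta-1)/\alpha\}<\gamma<1$ and put $K_d=l^{1/\alpha}(l/d)^\gamma$.
- If $\beta>\alpha+1$, then $D=l^{\beta/\alpha}$. Choose $1<\gamma<(\beta-1)/\alpha$ and put $K_d=Dd^{-\gamma}$.

In both cases $K_d$ decreases geometrically in the level, $K_d\ge l^{1/\alpha}$ and $dK_d\le D$. Summing geometric series gives
$$\sum_dd^{1-\beta}K_d^{-\alpha}\le C\varepsilon,\qquad\sum_d\sqrt{dK_d}\le C\sqrt D. \tag{A.7}$$

Call $d$ *low* if $K_d>\sqrt D$, and *high* otherwise. A low level has $d\le\sqrt D$ and $K_d/d>D/(dK_d)$. In the first case this gives $K_d/d\ge(l/\sqrt D)^{1-\gamma}$. In the second it gives
$$K_d/d\ge\max(d^{\gamma-1},\sqrt D/d)\ge D^{(\gamma-1)/(2\gamma)}.$$
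Since $\alpha>1$, there is in either case a $c_2>0$ with $K_d/d\ge l^{c_2}$ for all low $d$. Fix an integer $q\ge\beta/c_2$.

*Low levels.* Divide the $x$-axis into $\lceil K_d\rceil$ equal cells. On each cell, replace $\varphi$ by its Taylor polynomial $\varphi_d$ of degree $\lceil\alpha\rceil-1$. Then $|\varphi_d|\le3L$, and all derivatives of $\varphi_d$ are bounded on each cell. By (A.6), the replacement changes $g_d(y\varphi(x))$ by at most $Cd^{1-\beta}K_d^{-\alpha}$.

The $q$th derivative of $g_d(y\varphi_d(x))$ in $x$ is at most $Cd^{q-\beta}$. Expand this function in $x$ to degree $q-1$ on each cell. The further error is at most
$$Cd^{-\beta}(d/K_d)^q\le Cd^{-\beta}\varepsilon.$$
On each cell, the result is a polynomial of degree less than $q$ in $x$ and at most $d$ in $y$. Such functions form a fixed space of dimension at most $CdK_d$. Let $V_1$ be the sum of these spaces over the low levels, or $\{0\}$ if there are none. By (A.7), $\dim V_1\le CD$.

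*High levels.* Let $\mathcal N_d$ be the net of (T4) with $K=K_d$. Start every chain with $V_1$. Then go through the high levels in *decreasing* order of $d$. At level $d$, append any one of the spaces
$$\{P(y\tilde\varphi(x)):P\text{ a polynomial of degree at most }d\},\qquad\tilde\varphi\in\mathcal N_d.$$
Choosing $\tilde\varphi$ nearest to $\varphi$ approximates $g_d(y\varphi(x))$ to within $Cd^{1-\beta}K_d^{-\alpha}$. Together with the low levels, (A.6) and (A.7), this proves the first part of (A.5).

Give a chain of length $j$ the weight $j+\log(\text{number of chains of length }j)$. Then $\sum_me^{-\omega_m}\le1$. A chain ending at level $d$ has
$$\omega_m\le C\sum_{d'\ge d}K_{d'}\le CK_d.$$
Since $K_d\le\sqrt D$ at high levels and $K_d$ is geometric,
$$\operatorname{pen}(m)\le C\sqrt D+C\sum_{d\text{ high}}\big(\sqrt{dK_d}+K_d\big)\le C\sqrt D.$$
This proves the second part of (A.5). ∎

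### A.3. Proof of Theorem 5.2(ii)

We begin with a random time transformation under which few cohorts run at nearly the same speed. Let $\chi$ be smooth and even, with support $[-2,2]$ and $\chi'<0$ on $(0,2)$. For $\kappa>1$, $\kappa\ne2$, and large $k$, put
$$\Lambda(u)=\sum_{\nu\in\{1,2,4,\dots\},\ \nu\le k}\nu^\kappa\sum_{j\in\mathbb Z}A_{\nu j}\,\chi(u/\nu-j),\qquad0\le u\le k,$$
where the $A_{\nu j}$ are independent and uniform on $[-1,1]$.

**Lemma A.1.** *Fix $C_0>0$ and a deterministic measurable function $\zeta$. Let $\mathcal E(u,u')$ be the event $|(\Lambda+\zeta)(u)-(\Lambda+\zeta)(u')|\le C_0$, and put*
$$S=k^{-2}\,\big|\{(u,u')\in[0,k]^2:\mathcal E(u,u')\text{ occurs}\}\big|.$$
*With constants independent of $k$, $\zeta$ and the integer $q\ge1$,*
$$Ee^{ckS}\le C,\qquad ES^q\le\big(Cq^2k^{-\min(\kappa,2)}\log k\big)^q. \tag{A.8}$$

*Proof.* Let $\mathcal H$ be an event determined by the values of $\Lambda$ on a finite set. Suppose that $u$ has distance at least $z\in[4,k]$ from that set. We claim that
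$$P\{\mathcal H\cap\mathcal E(u,u')\}\le P(\mathcal H)\min\Big\{1,\frac C{z^{\kappa-1}\min(z,|u-u'|)}\Big\}. \tag{A.9}$$

Choose a dyadic $\nu\in(z/8,z/4]$. If $u'>u$, choose $j$ with $u/\nu-j\in[1/2,3/2]$. If $u'<u$, use the reflected interval. The corresponding bump is supported within distance $7\nu/2<z$ of $u$, so $\mathcal H$ does not depend on $A_{\nu j}$. The coefficient of $A_{\nu j}$ in $\Lambda(u)-\Lambda(u')$ has modulus at least $c\nu^\kappa\min(1,|u-u'|/\nu)$. Conditioning on all other coefficients proves (A.9).

For the first bound, let $O(u_0)=|\{u\in(u_0,k]:\mathcal E(u,u_0)\text{ occurs}\}|$. Write $O(u_0)^q$ as $q!$ times an integral over $u_0<u_1<\dots<u_q$. Apply (A.9) successively to $u_q,\dots,u_1$, with $z=u_i-u_{i-1}$. This gives
$$EO(u_0)^q\le q!\Big(\int_0^\infty\min(1,Cz^{-\kappa})\,dz\Big)^q\le q!\,C^q.$$
Thus $O(u_0)$ has a bounded exponential moment. Since $kS=(2/k)\int_0^kO(u_0)\,du_0$, Jensen's inequality gives the first bound.

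For the second bound, write $(k^2S)^q$ as an integral over $q$ pairs and remove the last pair $(u,u')$. Let $z(\cdot)$ be the distance to the set consisting of $0$ and the points of the earlier pairs. This set has at most $2q$ points. So the image of Lebesgue measure under $z(\cdot)$ has density at most $4q$. By symmetry, assume $z(u')\le z(u)=z$.

The region $z<4$ has area at most $Cq^2$. For $z\ge4$, integrate the last factor of (A.9) over $u'$. The points with $|u-u'|\le z$ contribute at most $Cz^{1-\kappa}\log k$. The remaining points have measure at most $4qz$ and contribute at most $Cqz^{1-\kappa}$. Removing one pair therefore costs a factor of at most
$$Cq^2\Big(1+\log k\int_4^kz^{1-\kappa}dz\Big)\le Cq^2k^{2-\min(\kappa,2)}\log k.$$
Repeating this $q$ times proves the lemma. ∎

*A common mixture bound.* Let $p_0\in\mathcal P_0$, and in this subsection let $E_0$ refer to $p_0$. Let $(\Psi_i)$ be a finite, possibly random, family of functions bounded by one, of which at most one is nonzero at any point. With independent fair signs $\xi_i$ and a small constant $c_0$, put
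$$G=c_0\varepsilon\sum_i\xi_i\Psi_i,\qquad p=\frac{p_0(1+G)}{1+E_0G}.$$
Tildes denote an independent copy. With $M_{ij}=\operatorname{Cov}_0(\Psi_i,\tilde\Psi_j)$ and $c_0\varepsilon\le1/2$,
$$\Omega:=\int\frac{p\tilde p}{p_0}-1\qquad\text{satisfies}\qquad|\Omega|\le4c_0^2\varepsilon^2|\xi^\top M\tilde\xi|. \tag{A.10}$$

For a given index $s$, put $\varepsilon=\varepsilon_n(s)$ and $D=\varepsilon^{-1/s}$. Suppose that, with constants independent of $c_0$,
$$\|M\|_{op}\le CD^{-1/2},\qquad E\exp(cD\|M\|_F^2)\le C. \tag{A.11}$$
Comparing the moment generating functions of signs and standard normals gives
$$E(e^{t\xi^\top M\tilde\xi}\mid M)\le\det(\mathrm{Id}-t^2MM^\top)^{-1/2}\le e^{t^2\|M\|_F^2}$$
when $t^2\|M\|_{op}^2\le1/2$. Hence $E\exp(c\sqrt D|\xi^\top M\tilde\xi|)\le C$.

The chi-squared divergence of the mixture of $p^{\otimes n}$ from $p_0^{\otimes n}$ is $E(1+\Omega)^n-1$. By (A.10), $n\varepsilon^2=\sqrt D$ and Jensen's inequality, it is at most $C^{4c_0^2/c}-1$. This is arbitrarily small for small $c_0$. The average power of a level-$\eta$ test is then arbitrarily close to $\eta$ or smaller. As $\eta<1/2$, assertion (ii) follows if $p$ lies in the class and $\rho(p)\ge cc_0\varepsilon$ with probability tending to one.

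To check this separation, fix a rectangle $\mathcal Q$ in the interior of $I$, with lower edge at $y_0>0$. Since $\log(1+G)=G+O(\varepsilon^2)$, it suffices to bound the distance of $G$ from the additive functions on $\mathcal Q$. Let $G_1(x)$ and $G_2(y)$ be its averages over $y$ and over $x$ in $\mathcal Q$. For normalised Lebesgue measure, the squared distance is at least
$$\|G\|_{\mathcal Q}^2-\|G_1\|_{\mathcal Q}^2-\|G_2\|_{\mathcal Q}^2. \tag{A.12}$$

Let $\psi\neq0$ be smooth, supported in $[0,1]$ and bounded by one. Put $l=\varepsilon^{-1/\beta}$.

*General interactions and calendar effects.* Let $p_0$ be uniform. Use the functions $\psi(lx-i)\psi(ly-j)$, $0\le i,j\le l$, in the first case and $\psi(l(x+y)-i)$, $0\le i\le2l$, in the second. For small $c_0$, the density belongs to the class with $w=\log(1+G)$.

The family has at most $CD$ members, each with $E_0\Psi_i^2\le C/D$. Hence $\|M\|_{op}\le C/D$ and $\|M\|_F^2\le C/D$, which gives (A.11). Also $\|G\|_{\mathcal Q}^2\ge cc_0^2\varepsilon^2$, while the last two terms of (A.12) have expectation $O(\varepsilon^2/l)$. This proves separation.

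*Operational time with $s=\alpha$.* Take $g(t)=\log(1+c_1t)$ on $[0,2]$ for a small fixed $c_1$, and extend it smoothly. Put $p_0\propto1+c_1y$ and
$$\varphi(x)=1+c_0\varepsilon\sum_{0\le i\le D}\xi_i\psi(Dx-i),\qquad D=\varepsilon^{-1/\alpha}.$$
The density $p\propto1+c_1y\varphi(x)$ lies in $\mathcal P_T$. It has the mixture form above with $\Psi_i=c_1y\,\psi(Dx-i)/(1+c_1y)$, and (A.11) follows as before.

Here $G$ is a function of $x$ times a nonconstant function of $y$. Its distance from the additive functions on $\mathcal Q$ is the product of the standard deviations of the two factors. This is at least $cc_0\varepsilon$ with probability tending to one.

*Operational time with $s=\alpha\beta/(\alpha+1)$.* Put $k=l^{1/\alpha}$, so that $D=lk$. Choose $\kappa\in(1,\alpha)$ with $\kappa\ne2$, and set
$$\tau(x)=c_1k^{-\alpha}\Lambda(kx),\qquad\varphi=e^\tau.$$
The term of $\tau$ at scale $\nu$ has Hölder norm of order $\alpha$ at most $Cc_1\nu^{\kappa-\alpha}$. These bounds are summable, also when $\alpha$ is an integer. For a small fixed $c_1$ we therefore have $\varphi\in H(\alpha,L)$ and $\max(1/2,1/L)\le\varphi\le2$.

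Let $p_0$ be uniform, and take
$$\Psi_i(x,y)=\psi(ly\varphi(x)-i),\qquad y_0/4\le i/l\le3.$$
Then $p\in\mathcal P_T$ for small $c_0$, with $g(t)=\log\{1+c_0\varepsilon\sum_i\xi_i\psi(lt-i)\}$. Since $E_0\Psi_i^2\le C/l$, we have $\|M\|_{op}\le C/l\le CD^{-1/2}$.

Write $M=M^\circ-v\tilde v^\top$, where $M^\circ_{ij}=E_0\Psi_i\tilde\Psi_j$ and $v_i=E_0\Psi_i$. We have $|v|^2\le C/l$, the same bound holds for $\tilde v$, and
$$\|M^\circ\|_F^2=\iint\Big\{\sum_i\Psi_i(z)\Psi_i(z')\Big\}\Big\{\sum_j\tilde\Psi_j(z)\tilde\Psi_j(z')\Big\}p_0(z)p_0(z')\,dz\,dz',$$
with $z=(x,y)$ and $z'=(x',y')$. Each sum has modulus at most one. The first vanishes unless $|y\varphi(x)-y'\varphi(x')|\le1/l$ and both products are at least $y_0/4$. In that case
$$|\log y-\log y'+\tau(x)-\tau(x')|\le C/l.$$
The second sum imposes the same condition with $\tilde\tau$. Subtracting the two conditions gives
$$|(\tau-\tilde\tau)(x)-(\tau-\tilde\tau)(x')|\le C/l.$$
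Moreover, given $(x,x',y)$, the variable $y'$ is confined to an interval of length $C/l$. Since $k^\alpha=l$, we conclude that
$$\|M\|_F^2\le C\big(S/l+1/l^2\big), \tag{A.13}$$
where $S$ is as in Lemma A.1 with $\zeta=-\tilde\Lambda$. Thus $D\|M\|_F^2\le C(kS+1)$. Conditioning on $\tilde\Lambda$ and applying (A.8) proves (A.11).

Finally, integration in $y$ gives $\|G\|_{\mathcal Q}^2\ge cc_0^2\varepsilon^2$ for large $l$. Averaging over the signs gives $E\|G_1\|_{\mathcal Q}^2\le C\varepsilon^2/l$. It also gives
$$E\|G_2\|_{\mathcal Q}^2\le C\varepsilon^2\,E\big|\{(x,x'):|\tau(x)-\tau(x')|\le C/l\}\big|\le C\varepsilon^2/k,$$
by Lemma A.1 with $\zeta=0$. Separation follows from (A.12).

Both constructions for operational time are valid for all $\alpha>1$ and $\beta>0$. The larger of their two rates is the rate in the theorem. In every construction $a$ is constant and $b=0$. ∎

### A.4. Proof of Theorem 5.3

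Round $\alpha$ and $\beta$ down to multiples of $1/\lceil\log n\rceil$. For large $n$, the rounded pairs lie in a fixed compact subset of $\{\alpha>1,\beta>0,\beta\neq\alpha+1\}$, and rounding does not cross the line $\beta=\alpha+1$. Rounding changes the rates by bounded factors. Each Hölder ball lies in the ball with the rounded exponent and radius $CL$.

The constants in (T3) and (T4) are bounded on compact sets of exponents. The same is true of the constants in Section A.2 if $\gamma$ is the midpoint of its admissible interval.

For each rounded pair and each class, construct the chains of Section A.2 with $\varepsilon=\varepsilon_{n'}(s)$ and $D=\varepsilon^{-1/s}$. Take $n'=n$ for operational time with $\beta<\alpha+1$, and $n'=n/\sqrt{\log\log n}$ otherwise. There are $O(\log^2n)$ collections. Form their disjoint union, and add to every weight the logarithm $\omega_0\le C\log\log n$ of the number of collections.

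At high levels the bound $\omega_m\le CK_d$ is unaffected, because $K_d\ge l^{1/\alpha}$ is a positive power of $n$. The first space of a chain contributes at most $C\sqrt{D\log\log n}$ to the penalty. This equals $Cn\varepsilon^2$ when $n'=n/\sqrt{\log\log n}$.

For operational time with $\beta<\alpha+1$, all low levels satisfy $d\le\sqrt D$, so
$$\dim V_1\le C\sum_{d\text{ low}}dK_d\le CD\big(\sqrt D/l\big)^{1-\gamma}\le CDn^{-c}.$$
Its contribution is then at most $C\sqrt D=Cn\varepsilon^2$, even with the increased weight. In every case $\operatorname{pen}(m)\le Cn\varepsilon^2$, and the first part of Section A.2 applies. ∎

### A.5. Proof of Theorem 5.4

Use the last construction of Section A.3, now with
$$\varepsilon=n^{-\delta}\varepsilon_n(s_*),\qquad l=\varepsilon^{-1/\beta},\qquad k=l^{1/\alpha}.$$
Choose $\kappa\neq2$ so close to $\alpha$ that $k^{\alpha-\kappa}\le n^\delta$. The proofs of class membership, of separation and of (A.13) did not use the relation between $n$ and $\varepsilon$. Condition the prior on the event $\rho(p)\ge cc_0\varepsilon$, which has probability at least $1/2$ for large $n$.

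Under the uniform law, expand the likelihood ratio $\prod_{i\le n}\{1+(p/p_0-1)(Z_i)\}$ over subsets of the observations. Terms belonging to different subsets are orthogonal. Those involving more than $n^\delta$ observations are orthogonal to $T$. By the Cauchy–Schwarz inequality, the mean of $E_pT-E_0T$ under the conditioned prior is at most $r_n\sqrt{\operatorname{Var}_0T}$, where
$$r_n^2=4\sum_{1\le q\le n^\delta}\binom nqE|\Omega|^q.$$
The expectation here is under the original prior, and the factor $4$ accounts for the conditioning.

By (A.13) and the second bound in (A.8),
$$E\|M\|_F^q\le\big(E\|M\|_F^{2q}\big)^{1/2}\le\Big(\frac{Cq^2\log k}{l\,k^{\min(\kappa,2)}}\Big)^{q/2}.$$
The definition of $s_*$ gives $\varepsilon^{-1/s_*}=lk^{\min(\alpha,2)}$, and hence
$$n\varepsilon^2\le n^{-2\delta}\big(lk^{\min(\alpha,2)}\big)^{1/2}.$$
Combine these bounds with (A.10), (T5) and $\binom nq\le(en/q)^q$. For $q\le n^\delta$ we obtain
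$$\binom nqE|\Omega|^q\le\big(Cq\,n^{-2\delta}k^{(\alpha-\kappa)/2}\sqrt{\log k}\big)^q\le\big(Cn^{-\delta/2}\sqrt{\log n}\big)^q.$$
Thus $r_n\to0$. Some density under the conditioned prior has $E_pT-E_0T$ no larger than its prior mean, which proves the theorem. ∎

## References

Albert, M., Laurent, B., Marrel, A. and Meynaoui, A. (2022). Adaptive test of independence based on HSIC measures. *Ann. Statist.* 50.

Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Ann. Statist.* 31.

Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23.

Berrett, T. B., Kontoyiannis, I. and Samworth, R. J. (2021). Optimal rates for independence testing via U-statistic permutation tests. *Ann. Statist.* 49.

Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Ann. Statist.* 41.

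Brennan, M., Bresler, G., Hopkins, S. B., Li, J. and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *Conference on Learning Theory.*

Collier, O. (2012). Minimax hypothesis testing for curve registration. *Electron. J. Stat.* 6.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer.

Efron, B. and Petrosian, V. (1999). Nonparametric methods for doubly truncated data. *J. Amer. Statist. Assoc.* 94.

Fernández, T., Xu, W., Ditzhaus, M. and Gretton, A. (2020). A kernel test for quasi-independence. arXiv:2011.08991.

Fromont, M., Laurent, B. and Reynaud-Bouret, P. (2013). The two-sample problem for Poisson processes: adaptive tests with a nonasymptotic wild bootstrap approach. *Ann. Statist.* 41.

Hopkins, S. B. (2018). *Statistical Inference and the Sum of Squares Method.* Ph.D. thesis, Cornell University.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* 35.

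Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. *Ann. Statist.* 37.

Kalbfleisch, J. D. (1978). Likelihood methods and nonparametric tests. *J. Amer. Statist. Assoc.* 73.

Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.* 50.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Lee, Y. K., Mammen, E., Nielsen, J. P. and Park, B. U. (2015). Asymptotics for in-sample density forecasting. *Ann. Statist.* 43.

Lee, Y. K., Mammen, E., Nielsen, J. P. and Park, B. U. (2017). Operational time and in-sample density forecasting. *Ann. Statist.* 45.

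Lee, Y. K., Mammen, E., Nielsen, J. P. and Park, B. U. (2018). In-sample forecasting: a brief review and new algorithms. *ALEA Lat. Am. J. Probab. Math. Stat.* 15.

Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *J. R. Stat. Soc. Ser. B* 62.

Mammen, E., Martínez-Miranda, M. D. and Nielsen, J. P. (2015). In-sample forecasting applied to reserving and mesothelioma mortality. *Insurance Math. Econom.* 61.

Mammen, E., Martínez-Miranda, M. D., Nielsen, J. P. and Vogt, M. (2021). Calendar effect and in-sample forecasting. *Insurance Math. Econom.* 96.

Martin, E. C. and Betensky, R. A. (2005). Testing quasi-independence of failure and truncation times via conditional Kendall's tau. *J. Amer. Statist. Assoc.* 100.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18.

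Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24.

Tenzer, Y., Mandel, M. and Zuk, O. (2022). Testing independence under biased sampling. *J. Amer. Statist. Assoc.* 117.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Tsai, W.-Y. (1990). Testing the assumption of independence of truncation time and failure time. *Biometrika* 77.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
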